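# A short proof of the Damm–Hinrichsen theorem on Newton's method in ordered Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the non-local convergence theorem of Damm and Hinrichsen for Newton's method, which concerns continuous concave maps with resolvent positive derivatives on a Banach space ordered by a closed, solid, regular cone. An explicit Lyapunov vector replaces the argument based on the Krein–Rutman theorem, and the hypothesis that the derivatives be locally bounded is no longer needed.

## 1 Introduction

Newton's method in a Banach space is usually guaranteed to converge only from a good initial guess. In an ordered space, concavity can make the iterates monotone, and estimates in norm can then give way to order arguments (see Vandergraft [11]). For the algebraic Riccati equation, Kleinman [6] found that any stabilizing initial guess will do.

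Damm and Hinrichsen extended this phenomenon to rational matrix equations [2] and then to concave maps with resolvent positive derivatives, on Banach spaces ordered by closed, solid, regular cones [3, Theorem 4.2]. Besides an initial point with stable derivative, their theorem requires a solution of $f(\hat x)>0$ or, for differentiable $f$, an interior solution of $f(\hat x)\ge 0$. Koshkin [7] later used a related scheme for Riccati equations with unbounded generators, under stabilizability and detectability assumptions.

The difficult point is to show that the derivative remains stable along the iteration when only $f(\hat x)\ge0$ is known. In [3] this is done by contradiction. A theorem of Krein–Rutman type is quoted and transferred to resolvent positive operators, so that instability produces an eigenvector of the adjoint in the dual cone. Equality is shown to hold in the concavity inequality along this functional. An analysis of that equality case then carries the eigenvector back to the preceding iterate.

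In this note we replace that argument by one chain of inequalities. If a Newton step leads from $x$ to $y$, with derivatives $T_x$ and $T_y$, and if $c$ is an interior point of the cone, then

$$w=y-\hat x-t\,T_x^{-1}c$$

satisfies $w\ge0$ and $T_yw<0$ for small $t>0$. This forces $T_y$ to be stable. The proof uses no dual cone, adjoint or eigenvector, and the only theorems it quotes are the spectral radius formula and the spectral mapping theorem for the resolvent. A second observation, which consists in evaluating $f$ at $2x-y$, removes the local boundedness hypothesis of [3].

We have not found these two devices in the literature. The other ingredients are known, and are credited and proved below. Our point of comparison is the proof in [3], the simplest earlier proof of the full theorem that we know. The theory is also presented in the monograph [1], which was not available to us.

Section 2 states the two linear facts that are needed, whose proofs are in the Appendix. Section 3 recalls the notion of concavity, and Section 4 contains the theorem and its proof. Section 5 illustrates the construction for the Riccati equation.

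## 2 Stability of resolvent positive operators

Throughout, $X$ is a real Banach space and $C\subset X$ is a closed convex cone. We write $x\le y$ for $y-x\in C$ and $x<y$ for $y-x\in\operatorname{int}C$, and we put $[x,y]=\{z: x\le z\le y\}$. Non-strict inequalities are preserved under limits, and $x\le y<z$ implies $x<z$.

The cone is assumed to be *solid*, that is, $\operatorname{int}C\neq\emptyset$. It is also assumed to be *regular*, that is, decreasing sequences with a lower bound converge in norm. Regularity implies $C\cap(-C)=\{0\}$ (Lemma A.1).

**Definition 2.1** *A bounded linear operator $T$ on $X$ is* positive *if $TC\subset C$. It is* resolvent positive *if $(\alpha I-T)^{-1}$ is positive for all sufficiently large real $\alpha$. It is* stable *if its complex spectrum $\sigma(T)$ lies in the open left half plane.*

In particular, a stable operator has a bounded inverse.

**Proposition 2.2** *Let $T$ be resolvent positive.*

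- (a) *If $T$ is stable and $Tu\le0$, then $u\ge0$.*
- (b) *If $Tw<0$ for some $w\ge0$, then $T$ is stable.*

We call a vector $w$ as in (b) a *Lyapunov vector* for $T$. Both statements are known; see Schneider [10], [3, Theorem 2.7], and Glück and Mironchenko [5] for results of this kind. The Appendix derives them directly from the definitions.

## 3 Concavity and derivatives

Let $f:\operatorname{dom}f\to X$ and $D_+\subset D\subset\operatorname{dom}f\subset X$. The following notion is due to [3].

**Definition 3.1** *The map $f$ is* $D_+$-concave on $D$*, with respect to bounded linear operators $(T_x)_{x\in D}$ on $X$, if*

$$f(z)\le f(x)+T_x(z-x)\qquad\text{for all }x\in D,\ z\in D_+. \tag{1}$$

Gâteaux differentiability of $f$ at an interior point $y$ of its domain means that the two-sided limit $\lim_{t\to0}(f(y+th)-f(y))/t$ exists in norm for each $h\in X$. As for scalar functions, a supporting operator must then be the derivative (compare [3, Proposition 3.5(i)]).

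**Lemma 3.2** *If (1) holds and $f$ is Gâteaux differentiable at $y\in\operatorname{int}D_+$, then for each $h\in X$*

$$f(y+th)=f(y)+tT_yh+o(t)\qquad(t\to0).$$

**Proof:** By (1), the quotient $(f(y+th)-f(y))/t$ is $\le T_yh$ for small $t>0$ and $\ge T_yh$ for small $t<0$. Its limit is therefore $T_yh$. $\square$

## 4 Lyapunov vectors and Newton's method

We keep the labels that the hypotheses carry in [3].

**Assumption 4.1** The cone $C$ is closed, solid and regular, $f$ is continuous, and

- (H1) $D_++C=D_+$;
- (H2) $f$ is $D_+$-concave on $D$ with respect to $(T_x)_{x\in D}$;
- (H3) $T_x$ is resolvent positive for every $x\in D$;
- (H5) $T_x$ is stable for some $x\in D$.

In addition, either both of

- (H6) $f(\hat x)\ge0$ for some $\hat x\in\operatorname{int}D_+$,
- (H7) $f$ is Gâteaux differentiable at every point of $\operatorname{int}D_+$

hold, or else

- (H8) $f(\hat x)>0$ for some $\hat x\in D_+$.

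The following is Theorem 4.2 of [3] without its hypothesis (H4), the local boundedness of $x\mapsto T_x$ on $D_+$.

**Theorem 4.2** *Under Assumption 4.1, let $x_0\in D$ be any point for which $T_{x_0}$ is stable. Then the iteration*

$$x_{k+1}=x_k-T_{x_k}^{-1}f(x_k) \tag{2}$$

*is well defined, and the following hold.*

- (i) *For all $k\ge1$ we have $x_k\in D_+$, $\ x_k\ge x_{k+1}\ge\hat x$ and $f(x_k)\le0$, and $T_{x_k}$ is stable.*
- (ii) *The $x_k$ converge in norm to a point $x_+\in D_+$ with $f(x_+)=0$. Every $z\in D_+$ with $f(z)\ge0$ satisfies $z\le x_+$.*

**Proof:** Consider a single step. Let $x\in D$ with $T_x$ stable, and put $y=x-T_x^{-1}f(x)$. Then $f(x)=T_x(x-y)$, and (1) becomes

$$f(z)\le T_x(z-y)\qquad\text{for all }z\in D_+. \tag{3}$$

*Order.* If $z\in D_+$ and $f(z)\ge0$, then $T_x(y-z)\le0$ by (3), so $z\le y$ by Proposition 2.2(a). In particular $\hat x\le y$, and $y\in D_+$ by (H1). Taking $z=y$ in (3) gives $f(y)\le0$. If moreover $f(x)\le0$, then $T_x(x-y)\le0$, and hence $y\le x$.

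*Stability.* By Proposition 2.2(b), $T_y$ is stable once we exhibit a Lyapunov vector for it. Inequality (1) at $y$ gives

$$T_y(y-\hat x)\le f(y)-f(\hat x). \tag{4}$$

Under (H8) the right side is $<0$, so $y-\hat x$ is such a vector.

Under (H6) and (H7) we have $y\in\operatorname{int}D_++C\subset\operatorname{int}D_+$. Fix $c>0$ in $X$ and put $h=-T_x^{-1}c$. Then $h\ge0$ by Proposition 2.2(a). For $t>0$, use in turn (4), Lemma 3.2, and (3) with $z=y+th$:

$$T_y(y-\hat x+th)\;\le\;f(y)+tT_yh\;=\;f(y+th)+t\,r(t)\;\le\;-t\bigl(c-r(t)\bigr), \tag{5}$$

where $r(t)\to0$ as $t\to0$. Since $c\in\operatorname{int}C$, the right side is $<0$ for small $t>0$. For such $t$, the vector $y-\hat x+th\ge0$ is a Lyapunov vector for $T_y$.

By induction, (2) is well defined and (i) holds. Moreover, each $x_k$ with $k\ge1$ dominates every $z\in D_+$ with $f(z)\ge0$.

*Limit.* By regularity, $x_k$ converges to some $x_+$, which again dominates all these $z$. In particular $x_+\ge\hat x$, so $x_+\in D_+$. By continuity, $f(x_+)\le0$.

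For $k\ge1$ the point $2x_k-x_{k+1}\ge x_k$ lies in $D_+$, and (3) gives

$$f(2x_k-x_{k+1})\le 2T_{x_k}(x_k-x_{k+1})=2f(x_k). \tag{6}$$

In the limit $f(x_+)\le2f(x_+)$, that is, $f(x_+)\ge0$. Hence $f(x_+)=0$. $\square$

**Remark 4.3** (i) The paragraph on order and the treatment of (H8) follow [3]. Using the new iterate as a Lyapunov vector is familiar from Kleinman's iteration [6]. Our contributions are the correction $th$ in (5) and the inequality (6).

(ii) The correction can be explained as follows. By (4), $T_y(y-\hat x)$ is bounded above by $f(y)$, which may lie on the boundary of $-C$. By (3), moving from $y$ in the direction $h$ pushes $f$ into the interior of $-C$ with a margin of order $t$. Linearizing at $y$ costs only $o(t)$, so the margin survives.

(iii) Hypothesis (H7) cannot simply be omitted. Take $X=D=D_+=\mathbb R$ and $f(x)=\min\{0,-x\}$, with $T_x=-1$ for $x>0$ and $T_x=0$ for $x\le0$. Then (H1)–(H6) hold with $\hat x=0$. But $x_0=1$ leads to $x_1=0$, and $T_{x_1}=0$ is not invertible.

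## 5 Application to the algebraic Riccati equation

For a quadratic map the remainder in (5) is explicit. Let $X$ be the space of Hermitian $n\times n$ matrices with the semidefinite order, let $D=D_+=X$, and let

$$f(P)=A^*P+PA+Q-PGP,\qquad Q=Q^*,\quad G\ge0.$$

Put $A_P=A-GP$ and $T_PH=A_P^*H+HA_P$. The identity

$$f(P+H)=f(P)+T_PH-HGH$$

gives (H2) and (H7). Hypothesis (H3) follows from the formula

$$(\alpha I-T_P)^{-1}H=\int_0^\infty e^{-\alpha s}e^{sA_P^*}He^{sA_P}\,ds,$$

valid for large $\alpha$.

Suppose that $f(\hat P)\ge0$ and that $T_{P_k}$ is stable. Let $P_{k+1}$ be the next Newton iterate, and let $H\ge0$ solve $T_{P_k}H=-I$. Then (5) reads

$$A_{P_{k+1}}^*W+WA_{P_{k+1}}\le-tI+t^2HGH,\qquad W=P_{k+1}-\hat P+tH\ge0.$$

The right side is negative definite whenever $t>0$ and $t\|HGH\|<1$ in the spectral norm. Thus $W$ certifies the stability of the new closed loop matrix, with no sign condition on $Q$ and no detectability assumption.

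## A Appendix

The following lemma is the standard fact that regular cones are normal [8], in the form in which we use it.

**Lemma A.1** *For each $w\ge0$ the interval $[-w,w]$ is norm bounded. In particular, the subspace $C\cap(-C)=[0,0]$ is $\{0\}$.*

**Proof:** Otherwise the translate $[0,2w]$ contains vectors $z_j$ with $\|z_j\|\ge2^j$. The sums $-\sum_{j=1}^n2^{-j}z_j$ decrease and are bounded below by $-2w$. Consecutive sums differ by at least $1$ in norm, which contradicts regularity. $\square$

We use two textbook facts about a bounded operator on a Banach space, applied to its complexification [9, Chapter 10]. First, the spectral radius $\rho(S)=\max\{|\lambda|:\lambda\in\sigma(S)\}$ equals $\lim_n\|S^n\|^{1/n}$. Second,

$$\sigma\bigl((\alpha I-T)^{-1}\bigr)=\{(\alpha-\lambda)^{-1}:\lambda\in\sigma(T)\}\qquad\text{for }\alpha\notin\sigma(T). \tag{7}$$

The estimate of a spectral radius by an invariant order interval, used in part (b) below, is classical; compare [8] and [4, Theorem 3.11].

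**Proof of Proposition 2.2:** Let $\alpha>0$ be so large that $R_\alpha=(\alpha I-T)^{-1}$ exists and is positive.

(a) Put $S=\alpha R_\alpha$. Stability gives $|\alpha-\lambda|>\alpha$ on $\sigma(T)$. Hence $\rho(S)<1$ by (7), and $S^n\to0$. Applying $R_\alpha$ to $\alpha u\le(\alpha I-T)u$ gives $Su\le u$. Thus $S^nu\le u$ for all $n$, and in the limit $0\le u$.

(b) After adding a small interior point of $C$ to $w$, we may assume that $w>0$ and still $Tw<0$. Choose $\varepsilon>0$, independent of $\alpha$, with $Tw\le-\varepsilon w$, and put $S=(\alpha+\varepsilon)R_\alpha$. Applying $R_\alpha$ to $(\alpha+\varepsilon)w\le(\alpha I-T)w$ gives $Sw\le w$. So the positive operator $S$ maps $[-w,w]$ into itself.

This interval is a neighbourhood of $0$ because $w>0$, and it is bounded by Lemma A.1. Hence $\sup_n\|S^n\|<\infty$ and $\rho(S)\le1$. By (7), every $\lambda\in\sigma(T)$ satisfies $|\alpha-\lambda|\ge\alpha+\varepsilon$. Squaring yields

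$$\operatorname{Re}\lambda\le-\varepsilon+\frac{|\lambda|^2}{2\alpha},$$

and letting $\alpha\to\infty$ gives $\operatorname{Re}\lambda\le-\varepsilon$. $\square$
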